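\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\cls}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\POSS}{\mathsf{POSS}}
\newcommand{\GUAR}{\mathsf{GUAR}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}

\title{A Classification of Control Modes for Sequential Controllability
  of Most Permissive and Monotone Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Sequential controllability asks whether a sequence of controls can
  drive a Boolean network to a target. It is \cls{PSPACE}-complete, but
  so is plain reachability, which leaves open whether control becomes
  easy when reachability does. We answer this question in two settings,
  assuming that the control changes only at stable states and follows a
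  fixed control mode, that is, a fixed graph of permitted changes.
  Under the most permissive semantics we classify all control modes by
  explicit conditions on their walks. For locally monotone networks,
  deciding whether the target can be reached is in \cls{P},
  \cls{NP}-complete, or \cls{PSPACE}-complete. For networks whose
  attractors are stable states, deciding whether one sequence
  guarantees the target from a succinctly given set of states is in
  \cls{coNP} or \cls{NEXP}-hard. It is in \cls{coNP} with one input and
  \cls{EXPSPACE}-complete with two unrestricted inputs. For monotone
  networks, with changes that only raise or only lower inputs, reaching
  the target is \cls{PSPACE}-complete if some closed walk has neither a
  least nor a greatest control, and in \cls{NP} otherwise. This
  hardness holds for zero-temperature Ising ferromagnets on general
  weighted graphs and yields a converse to return-point memory.
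\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean networks describe gene regulation by variables that are on or
off, and Boolean control networks add inputs that stand for drugs or
other interventions. Some targets can only be reached by applying
several controls in the right order~\cite{Mandon,Pardo,SuPang}. Since
an intervention can rarely be timed within a transient, it is natural
to let the network settle before each change of control. This is the
ConEvs semantics of Pardo, Ivanov and Delaplace~\cite{Pardo}, a close
relative of attractor-based reprogramming~\cite{Mandon}.

Alhazov, Ferrari-Dominguez, Freund, Glade and Ivanov~\cite{Alhazov}
introduced \emph{control modes}, which specify the permitted changes of
control, and proved sequential controllability \cls{PSPACE}-complete.
They concluded that control is no harder than reachability. For this
reason they proposed to study it under the most permissive
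semantics~\cite{Chatain,Pauleve}, where reachability in locally
monotone networks takes polynomial time. They also left the complexity
of ConEvs open. Their lower bound, however, uses no control input at
all. It does not tell what the control itself costs, or whether this
cost disappears once reachability is easy.

We show that the answer under ConEvs depends on the control mode, and
we determine how. Some closed walks of a control mode can serve as a
clock, and a clock lets a network with very simple transients run an
arbitrary computation. Without a clock, short control sequences suffice
in every network. Say that a change between two controls of a set $S$
\emph{covers} $S$ if it flips every input that varies on $S$. For each
fixed control mode we prove the following, the first two items under
the most permissive semantics.
\begin{enumerate}\setlength\itemsep{1mm}
\item \emph{Possible control} (Theorem~\ref{thm:poss}). If some closed
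  walk visits a set of controls that no permitted change within that
  set covers, reaching a target is \cls{PSPACE}-complete. Otherwise a
  number of changes \emph{independent of the network} suffices. For
  locally monotone networks the latter case splits into \cls{P} and
  \cls{NP}-complete.
\item \emph{Guaranteed control} (Theorem~\ref{thm:guar}). Here the
  attractors are assumed to be stable states, and one sequence must
  succeed along all trajectories from a set given by a circuit. If some
  closed walk is covered by none of its own changes, the problem is
  \cls{NEXP}-hard. Otherwise it is in \cls{coNP}, and it suffices to
  try a bounded number of sequences that depend only on the number of
  variables.
\item \emph{Monotone networks} (Theorem~\ref{thm:mono}). Suppose that
  each change only raises or only lowers inputs, so that the update
  mode is irrelevant. Reaching a target is \cls{PSPACE}-complete, even
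  for ferromagnets, if some closed walk has neither a least nor a
  greatest control. Otherwise it is in \cls{NP}.
\end{enumerate}

The closest earlier work comes from three areas. Reprogramming by a
single control under the most permissive semantics is treated
in~\cite{Bonesis}. In circuit theory, the same closure operation
appears in ternary simulation~\cite{Eichelberger}, and the inability of
one input to drive a counter under arbitrary delays is
classical~\cite{BrzozowskiEbergen,Unger}. Our shortcut lemma is a form
of that phenomenon, and our constructions use standard latches and
dual-rail codes~\cite{Sparso}. In physics, preservation of
order~\cite{Middleton} gives ferromagnets return-point
memory~\cite{Sethna}, which Croce, Salahshoor and Rocklin~\cite{Croce}
recently extended to several fields. The upper bound in item~3 rests on
this idea. Its lower bound shows that \emph{every} loop of raising and
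lowering changes with neither a least nor a greatest control gives some
ferromagnets exponentially long periods. Subharmonic response was known
for spin glasses~\cite{Deutsch}, and hardness for symmetric threshold
networks under block-sequential update schedules~\cite{Goles}. We know
of no earlier classification of control modes.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:clocks}
defines clocks. Section~\ref{sec:short} bounds the length of control
sequences in the absence of clocks, while Section~\ref{sec:ring} turns
a clock into a computer. The classification is assembled in
Section~\ref{sec:main} and discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

Boolean vectors are ordered componentwise. A \emph{subcube} is a set of
vectors obtained by fixing some coordinates, and the \emph{span}
$\spn{\mu,\nu}$ is the smallest subcube containing $\mu$ and $\nu$. We
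write $[\varphi]$ for the truth value of $\varphi$.

\subsection{Boolean Control Networks and Control Modes}

Let $X$ be a set of $n$ variables and $U$ a set of inputs. The elements
of $S_X=\{0,1\}^X$ are \emph{states} and those of $S_U=\{0,1\}^U$ are
\emph{controls}. A Boolean control network (BCN) $F$ assigns a map
$F(\mu):S_X\to S_X$ to each control $\mu$. It is given by one formula
$f_z$ over $X\cup U$ for each $z\in X$. The set of stable states (fixed
points) of $F(\mu)$ is $\Fix(\mu)$. A \emph{trap space} of $F(\mu)$ is a
subcube that it maps into itself. We call $F$
\begin{itemize}
\item \emph{locally monotone} if each update function of each $F(\mu)$
  is increasing or decreasing in each variable, with the signs given;
\item \emph{convergent} if each trap space of each $F(\mu)$ contains a
  stable state, that is, if all most permissive attractors are stable
  states;
\item \emph{cooperative} if each $F(\mu)$ preserves the order;
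\item \emph{monotone} if $(\mu,x)\mapsto F(\mu)(x)$ preserves the order;
\item a \emph{ferromagnet} if
  $f_z=[\sum_y J_{zy}x_y+\sum_u H_{zu}\mu_u\ge\theta_z]$, where $J$ and
  $H$ are nonnegative and $J$ is symmetric with zero diagonal.
\end{itemize}
Ferromagnets are monotone and monotone BCNs are cooperative.
Cooperative BCNs are locally monotone and, by the Knaster--Tarski
theorem, convergent. Our ferromagnets will have polynomially bounded
integer weights, and hence formulae of polynomial size.

A \emph{control mode}~\cite{Alhazov} is a relation
$\Rc\subseteq S_U\times S_U$, viewed as a directed graph. Its edges are
\emph{changes} and its walks are \emph{protocols}. The length $|\pi|$ of
a protocol is its number of changes. Under ConEvs each control is held
until the network is stable. Pairs $(\mu,\mu)$ then have no effect, and
we assume that $\Rc$ contains none. Throughout, $U$ and $\Rc$ are fixed
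and $q=|S_U|$.

\subsection{Most Permissive Semantics}

In the most permissive semantics, a variable that is changing may be
read as $0$ by some of its targets and as $1$ by others. We need only
one fact about it: a stable state is reachable from $x$ if and only if
it lies in the smallest trap space containing $x$. This is immediate
from~\cite[Proposition~3]{Chatain}.

We treat a changing input like any other changing variable, as when a
source gene is knocked in or released. The change $(\mu,\nu)$ thus
starts, in the state $(x,\mu)$, the network on $X\cup U$ in which each
input $u$ has the constant update function $\nu_u$. For
$C\subseteq S_U$, let $T_C(x)$ be the smallest subcube that contains $x$
and is a trap space of every $F(\rho)$ with $\rho\in C$. The smallest
trap space containing $(x,\mu)$ is
$T_{\spn{\mu,\nu}}(x)\times\spn{\mu,\nu}$. The \emph{steps} from
$x\in\Fix(\mu)$ are therefore given by
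\[
  x\go{\mu\nu}y \iff y\in\Fix(\nu)\cap T_{\spn{\mu,\nu}}(x).
\]
An \emph{evolution} under a protocol $\pi$ takes one step for each
change of $\pi$. We write $x\go{\pi}y$ if some evolution leads from $x$
to $y$.

Updating variables according to $F(\nu)$ never leaves
$T_{\spn{\mu,\nu}}(x)$, so every stable state reached in this way gives
a step. To compute $T_C(x)$, start from $\{x\}$ and free a coordinate
$z$ whenever $F(\rho)(y)_z\ne x_z$ for some $\rho\in C$ and some $y$ in
the current subcube. A step thus has a certificate of at most $n$ pairs
$(\rho,y)$. For locally monotone BCNs it can be checked in polynomial
time.

The following is the usual no-passing
argument~\cite{Croce,Middleton,Sethna}.

\begin{lemma}\label{lem:nopass}
  Let $F$ be monotone, $\mu\le\nu$ and $x\in\Fix(\mu)$. The only $y$
  with $x\go{\mu\nu}y$ is the least state $x^+$ of $\Fix(\nu)$ above
  $x$. Under any update mode, trajectories of $F(\nu)$ from $x$ are
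  increasing and can only stabilize at $x^+$. The dual statement holds
  for $\mu\ge\nu$.
\end{lemma}

\begin{proof}
  We have $x\le F(\nu)(x)$. If $y\le F(\nu)(y)$ and $y'$ results from
  updating some variables of $y$, then
  $y\le y'\le F(\nu)(y)\le F(\nu)(y')$. So trajectories increase, and by
  induction they stay below each state of $\Fix(\nu)$ above $x$. The
  synchronous one ends in the least such state $x^+$. The subcube
  $\{y\mid x\le y\le x^+\}$ is a trap space of $F(\rho)$ whenever
  $\mu\le\rho\le\nu$, and it meets $\Fix(\nu)$ only in $x^+$. \qed
\end{proof}

\subsection{Possible and Guaranteed Control}

We study two problems. In both, the initial control $\mu_0$ is part of
the instance, and protocols start at $\mu_0$.
\begin{description}
\item[$\POSS(\Rc)$.] Given a BCN, $x\in\Fix(\mu_0)$ and $y\in S_X$, is
  there a protocol $\pi$ with $x\go{\pi}y$?
\item[$\GUAR(\Rc)$.] Given a convergent BCN and circuits recognizing
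  $S_\alpha\subseteq\Fix(\mu_0)$ and $S_\omega\subseteq S_X$, is there
  a protocol under which every evolution from $S_\alpha$ ends in
  $S_\omega$?
\end{description}
Membership in a class of networks and the inclusion
$S_\alpha\subseteq\Fix(\mu_0)$ are promises. Convergence ensures that
every evolution can be continued, so that no protocol succeeds
vacuously. One can guess a protocol change by change while storing the
current state, or the current set of states. By Savitch's theorem,
$\POSS(\Rc)\in\cls{PSPACE}$ and $\GUAR(\Rc)\in\cls{EXPSPACE}$.

The problem \cls{ORBIT} asks, for $G:\{0,1\}^m\to\{0,1\}^m$ given by
formulae, a vector $s$ and a fixed point $s^*$ of $G$, whether
$G^j(s)=s^*$ for some $j\ge0$. It is \cls{PSPACE}-hard, since $G$ can be
the step function of a linear bounded automaton~\cite{GareyJohnson}.

\section{Clocks}
\label{sec:clocks}

A \emph{loop} is a closed protocol of positive length. The
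\emph{support} of a protocol is the set of its controls. A change
$(\mu,\nu)$ \emph{covers} $S$ if $S\subseteq\spn{\mu,\nu}$.

\begin{definition}
  A loop of $\Rc$ with support $S$ is
  \begin{itemize}
  \item a \emph{clock} if none of its changes covers $S$;
  \item a \emph{strong clock} if no change in $\Rc\cap(S\times S)$
    covers $S$;
  \item an \emph{order clock} if $S$ has neither a least nor a greatest
    element.
  \end{itemize}
  The mode $\Rc$ is \emph{ordered} if each change joins comparable
  controls. It is \emph{flat} if $(\mu,\nu),(\nu,\rho)\in\Rc$ implies
  $(\mu,\rho)\in\Rc$ and $\nu\in\spn{\mu,\rho}$.
\end{definition}

\begin{example}\label{ex:washout}
  Two drugs given one at a time, with a washout in between, define the
  mode $10\leftrightarrow00\leftrightarrow01$. The loop
  $00,10,00,01,00$ is a strong clock, but not an order clock. If we also
  permit the change $(10,01)$, which covers all controls, this loop
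  remains a clock, but the mode no longer has a strong clock. \qed
\end{example}

\begin{example}\label{ex:modes}
  The \emph{unrestricted} mode permits all changes. With two inputs it
  has no strong clock, since any three controls include two
  complementary ones. With three inputs it has the strong clock
  $100,010,001,100$.

  The \emph{single-flip} mode permits the changes of one input and is
  ordered. With two inputs it has the strong clock of
  Example~\ref{ex:washout}. With three it has the order clock
  $100,110,010,011,010,110,100$. \qed
\end{example}

\section{Control Modes without Clocks Admit Short Protocols}
\label{sec:short}

\subsection{Possible Control}

\begin{lemma}\label{lem:shortcut}
  Let $(\mu,\nu)\in\Rc$ cover the support of a protocol $\pi$ from $\mu$
  to $\nu$. Then $x\go{\pi}y$ implies $x\go{\mu\nu}y$.
\end{lemma}

\begin{proof}
  Put $C=\spn{\mu,\nu}$. Each change of $\pi$ has a span
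  $C'\subseteq C$, and $x'\in T_C(x)$ implies
  $T_{C'}(x')\subseteq T_C(x)$. So the evolution stays in $T_C(x)$. \qed
\end{proof}

\begin{lemma}\label{lem:length}
  Let $\pi$ be a shortest protocol from $\mu_0$ with $x\go{\pi}y$.
  \begin{enumerate}
  \item If $\Rc$ has no strong clock, then $|\pi|<2^{q+1}$.
  \item If $\Rc$ has no order clock and $F$ is monotone, then
    $|\pi|<(n+2)^q$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix an evolution and read $\pi$ as a word of controls. Let $\ell(d)$
  be the greatest number of letters in a factor with at most $d$
  distinct letters, so that $\ell(1)=1$. Consider a factor whose support
  $S$ has $d\ge2$ elements. If its changes do not make $S$ strongly
  connected, it splits into two factors with disjoint supports and has
  at most $2\ell(d-1)$ letters. Otherwise $S$ is the support of a loop.

  \emph{(1)} Some change $(\mu,\nu)$ within $S$ covers $S$. By
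  Lemma~\ref{lem:shortcut} and minimality, $\nu$ does not occur in the
  factor two or more positions after $\mu$. Deleting the first $\mu$ and
  the next letter leaves a prefix without $\mu$ and a suffix without
  $\nu$. Hence $\ell(d)\le2\ell(d-1)+2$, and $\ell(q)<2^{q+1}$.

  \emph{(2)} By duality, suppose that $S$ has a least element $b$. If
  $x'\in\Fix(b)$, the states above $x'$ form a trap space of $F(\rho)$
  for all $\rho\ge b$. The states at successive occurrences of $b$ in
  the factor therefore increase, and strictly so by minimality. Thus $b$
  occurs at most $n+1$ times, and
  $\ell(d)+1\le(n+2)(\ell(d-1)+1)$. \qed
\end{proof}

\subsection{Guaranteed Control}

A shortcut may add outcomes and so destroy a guarantee. For guaranteed
control we use Lemma~\ref{lem:shortcut} in the other direction: certain
detours can only remove outcomes.

Fix $n$. For protocols with the same first and last controls, write
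$\pi'\sqsubseteq\pi$ if $x\go{\pi'}y$ implies $x\go{\pi}y$ in every BCN
with $n$ variables. This preorder is compatible with concatenation.

\begin{lemma}\label{lem:universal}
  If $\Rc$ has no clock, one can compute, in time polynomial in $n$, a
  family of $O(1)$ protocols of length $O(n^{|\Rc|})$ such that every
  protocol $\pi$ satisfies $\pi'\sqsubseteq\pi$ for some member $\pi'$.
\end{lemma}

\begin{proof}
  By induction on $E\subseteq\Rc$, we build such a family $\Omega_E$ for
  the mode $E$, with lengths $O(n^{|E|})$. The family $\Omega_\emptyset$
  consists of the protocols of length $0$. For each $e\in E$, put into
  $\Omega_E$ the members of $\Omega_{E\setminus\{e\}}$ and all protocols
  $\sigma e\tau$ with $\sigma,\tau\in\Omega_{E\setminus\{e\}}$. This
  handles the protocols that use some change of $E$ at most once.

  Suppose that $\pi$ uses each change of $E$ at least twice. Then $E$ is
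  connected and each of its edges lies on a cycle, so $E$ is the set of
  changes of a loop. Fix a change $e=(\mu,\nu)\in E$ covering the
  support of this loop. By Lemma~\ref{lem:shortcut},
  \begin{equation}\label{eq:detour}
    e\beta e\sqsubseteq e
    \quad\text{for every protocol $\beta$ in $E$ from $\nu$ to $\mu$.}
  \end{equation}
  Cut $\pi$ at the occurrences of $e$, as
  $\pi=\sigma e\beta_1e\cdots\beta_re\tau$. By induction we may assume
  that all the pieces lie in $\Omega_{E\setminus\{e\}}$. Let
  $\gamma_1,\dots,\gamma_h$ be the members of that family which lead
  from $\nu$ to $\mu$, and put
  $\gamma=\gamma_1e\gamma_2\cdots e\gamma_h$. By~\eqref{eq:detour},
  $e\gamma e\sqsubseteq e\gamma_ie$ for all $i$. Hence
  $\sigma e(\gamma e)^r\tau\sqsubseteq\pi$.

  We claim that $e(\gamma e)^{n+1}\sqsubseteq e(\gamma e)^r$. For
  $r\le n+1$ this follows from~\eqref{eq:detour}. For larger $r$,
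  consider an evolution
  \[
    x_0\go{e}y_0\go{\gamma}x_1\go{e}y_1\go{\gamma}\cdots
    \go{\gamma}x_{n+1}\go{e}y_{n+1},
  \]
  and write $T=T_{\spn{\mu,\nu}}$. The subcubes
  $T(x_0)\supseteq T(y_0)\supseteq T(x_1)\supseteq\cdots$ decrease
  strictly at most $n$ times, so $T(y_{i-1})=T(x_i)$ for some $i$. Then
  $x_i\go{e}y_{i-1}$. The cycle $y_{i-1}\go{\gamma e}y_{i-1}$ can be
  inserted $r-n-1$ times, which proves the claim.

  It remains to add to $\Omega_E$ all protocols
  $\sigma e(\gamma e)^{n+1}\tau$ with
  $\sigma,\tau\in\Omega_{E\setminus\{e\}}$. \qed
\end{proof}

\section{Rings Driven by Clocks Simulate Circuits}
\label{sec:ring}

We bend a circuit into a ring and let a clock push a block of data
around it. The ring must advance along an arbitrary given clock, and no
other protocol of the mode may make it produce a wrong result.

\subsection{The Ring}

Take an integer $P\ge2$, a set $\Phi\subseteq S_U$ of \emph{forbidden}
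controls, and \emph{load} and \emph{keep} signals
$\lambda_i,\kappa_i:S_U\to\{0,1\}$ that are $P$-periodic in $i$. Let
$G:\{0,1\}^m\to\{0,1\}^m$ be given by a circuit, and let
$c(s)=(s,\bar s)$ be the dual-rail code of $s$. Distinct codes are
incomparable.

De Morgan's laws give a layered circuit mapping $c(s)$ to $c(G(s))$, in
which each gate $z$ computes a conjunction or disjunction $g_z$ of one
or two gates of the previous layer. Add copying layers until its depth
$L$ is a multiple of $P$ with $L\ge8P$. Identify the output layer with
the input layer, and index the layers modulo $L$. The \emph{ring} is the
BCN whose variables are the gates and an \emph{alarm} $a$, with
\begin{align*}
  f_z&=(z\wedge g_z)\vee(z\wedge\kappa_i)\vee(g_z\wedge\lambda_i)
       \qquad\text{for $z$ in layer $i$,}\\
  f_a&=a\vee[\mu\in\Phi]\vee\bigvee(y\wedge z).
\end{align*}
Here $\mu$ is the current control, and the last disjunction ranges over
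the pairs of gates whose layers are at cyclic distance greater than
$3P$. For fixed signals the ring is built in polynomial time. It is
cooperative.

We have $f_z=z$ when $z=g_z$, and $f_z\le z\vee g_z$ always. A gate can
rise only if $\lambda_i=1$ and fall only if $\kappa_i=0$. A layer is
\emph{empty} if all its gates are $0$, in which case $g_z=0$ throughout
the next layer. The alarm never falls.

For $s\in\{0,1\}^m$, let $v_0=c(s)$ and let $v_i$ be the vector that
layer $i$ computes from $v_{i-1}$. Thus $v_{jL}=c(G^j(s))$. For
$0\le l\le r\le l+4P$, let $W_s[l,r]$ be the state in which layer $i$
holds $v_i$ for $l\le i\le r$ and all other variables are $0$. Put
$W_s^i=W_s[i,i+2P-1]$, so that $W_s^{jL}=W^0_{G^j(s)}$.

\begin{lemma}\label{lem:motion}
  Let $\nu\notin\Phi$. Suppose that $r'\ge r$ is least with
  $\lambda_{r'+1}(\nu)=0$, that $l'\ge l$ is least with
  $\kappa_{l'}(\nu)=1$, and that $l'\le r'\le l+3P$. Then
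  $W_s[l',r']\in\Fix(\nu)$, and updates of $F(\nu)$ lead to this state
  from $W_s[l,r]$.
\end{lemma}

\begin{proof}
  Updating the layers $r+1,\dots,r'$ in turn fills them with
  $v_{r+1},\dots,v_{r'}$. Updating the layers $l,\dots,l'-1$ in turn
  then empties them. In the resulting state $z=g_z$ holds outside the
  layers $l'$ and $r'+1$. Layer $l'$ is kept, layer $r'+1$ is not
  loaded, and $f_a=0$. \qed
\end{proof}

We call the steps provided by Lemma~\ref{lem:motion} \emph{direct}. The
next lemma restricts all steps, direct or not. A change is
\emph{guarded} if some $\lambda_i$ vanishes on its whole span.

\begin{lemma}\label{lem:sound}
  If $W_s^0\go{\pi}W_{s'}^0$ and all changes of $\pi$ are guarded, then
  $s'=G^j(s)$ for some $j\ge0$ with $jL<(|\pi|+2)P$.
\end{lemma}

\begin{proof}
  The alarm is off throughout the evolution. We show by induction that
  the state after $k$ steps is below some $W_s[l,r]$ with $r-l\le3P$ and
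  $r<(k+2)P$. This holds for $k=0$.

  By periodicity there is $r'$ with $r\le r'<r+P$ such that
  $\lambda_{r'+1}$ vanishes on the span of the next change. Let $Q$ be
  the subcube of states whose gates are below those of $W_s[l,r']$, with
  the alarm free. Then $Q$ is a trap space for every control of that
  span. Indeed, layer $r'+1$ cannot rise, and in every other layer both
  $z$ and $g_z$ respect the bound. So the next state lies in $Q$.

  That state is stable and its alarm is off, so its nonempty layers are
  pairwise at cyclic distance at most $3P$. Since $r'-l<4P\le L/2$,
  cyclic distances within $[l,r']$ are differences of indices. The
  nonempty layers therefore fit in a subinterval of $[l,r']$ of length
  at most $3P$, which completes the induction.

  In the last state, layer $0$ holds $c(s')\ne0$. Hence
  $c(s')\le c(G^j(s))$ for some $jL\in[l,r]$, and the two codes are
  equal. \qed
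\end{proof}

\subsection{Driving the Ring with a Clock}

\begin{lemma}\label{lem:clock}
  For every clock there are a period $P$, signals, and a starting point
  $\mu_0$ on the clock with the following properties, for all $G$, all
  $s$, and all $\Phi$ disjoint from its support.
  \begin{enumerate}
  \item Every change of the clock is guarded, and $W_s^0\in\Fix(\mu_0)$.
  \item For every $\nu\notin\Phi$, the direct step from $W_s^i$ exists
    and leads to $W_s^{i'}$, where $i\le i'<i+P$ and $i'$ depends only
    on $i$ and $\nu$.
  \item When the clock is repeated from $\mu_0$, the direct steps visit
    $W_s^0,W_s^1,W_s^2,\dots$ in turn. If $\Phi=\emptyset$, there is no
    other evolution from $W_s^0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Repeating the clock gives a periodic sequence of changes
  $e_1,e_2,\dots$ Put $k_0=1$. Given $k_i$, let $C_i$ be the span of
  $e_{k_i}$, and let $e_{k_{i+1}}$ be the first later change that ends
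  outside $C_i$. It exists because $e_{k_i}$ does not cover the support.
  Modulo the length of the clock, $k_i$ determines $k_{i+1}$. After
  discarding initial terms, these residues, and hence the $C_i$, are
  periodic with some period $P\ge2$. Let $\mu_0$ be the end of $e_{k_0}$
  and define
  \[
    \lambda_i(\rho)=\Bigl[\rho\in\bigcup\nolimits_jC_j
    \text{ and }\rho\notin C_i\Bigr],
    \qquad \kappa_i=\neg\lambda_i .
  \]
  In layer $i$ we now have $f_z=g_z$ if $\lambda_i=1$, and $f_z=z$
  otherwise.

  \emph{(1)} For $k_i\le k<k_{i+1}$, both ends of $e_k$ lie in the
  subcube $C_i$. So its span lies in $C_i$, where $\lambda_i$ vanishes.
  By Lemma~\ref{lem:motion}, $W_s^i$ is stable under all controls of
  $C_i\setminus\Phi$.

  \emph{(2)} Some load signal vanishes at $\nu$. Let $i'\ge i$ be least
  with $\lambda_{i'}(\nu)=0$. Lemma~\ref{lem:motion} applies with
  $l'=i'$ and $r'=i'+2P-1$.

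  \emph{(3)} We get $i'=i$ for the changes $e_k$ with $k_i<k<k_{i+1}$.
  We get $i'=i+1$ for $e_{k_{i+1}}$, whose end $\nu$ lies in
  $C_{i+1}\setminus C_i$.

  Now let $\Phi=\emptyset$. In the first case $W_s^i$ is stable under
  the whole span, so the step is unique. In the second case, consider
  the subcube of states between $W_s[i+1,i+2P-1]$ and $W_s[i,i+2P]$.
  Under a control of $C_{i+1}$, the layers $i+1$ and $i+2P+1$ keep their
  values, the layers $i$ and $i+2P$ respect their upper bounds, all
  other gates satisfy $z=g_z$, and $f_a=0$. This subcube is therefore a
  trap space for the whole span. Under $\nu$ we have $f_z=g_z$ in the
  layers $i$ and $i+2P$, so its only stable state is $W_s^{i+1}$. \qed
\end{proof}

\subsection{Driving the Ring with an Order Clock}

The signals above need not be monotone in the control. In a monotone
ring, high controls move the front of the data and low controls move
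its rear. These may alternate at different rates along the loop, so we
give the two ends different strides.

\begin{lemma}\label{lem:order}
  Let $\mu_0,\dots,\mu_p=\mu_0$ be an order clock of an ordered mode
  $\Rc$. There are $P$, signals and $\Phi$ such that the ring is
  monotone, $\lambda_i\le\kappa_i$ for all $i$, and:
  \begin{enumerate}
  \item every change of $\Rc$ with both ends outside $\Phi$ is guarded;
  \item $W_s^{kP}\in\Fix(\mu_0)$ for all $k\ge0$, and one round of the
    clock leads from $W_s^{kP}$ to $W_s^{(k+1)P}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The support $S$ has distinct minimal elements $b_0,b_1$ and distinct
  maximal elements $t_0,t_1$. Number them so that, in the word
  $\mu_1\cdots\mu_p$, the last letter from $\{b_0,b_1\}$ is $b_1$ and
  the last letter from $\{t_0,t_1\}$ is $t_1$. Let $A$ and $B$ be
  greatest such that $(t_0t_1)^A$ and $(b_0b_1)^B$ are subsequences of
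  this word. Then $A,B\ge1$. Put $P=2AB$ and
  \begin{gather*}
    \lambda_i(\rho)=[\rho\ge t_{\lfloor i/B\rfloor\bmod2}],\qquad
    \kappa_i(\rho)=[\rho\not\le b_{\lfloor i/A\rfloor\bmod2}],\\
    \Phi=\{\rho\mid\rho\ge t_0\text{ and }\rho\ge t_1\}.
  \end{gather*}
  The ring is monotone and $\Phi\cap S=\emptyset$. Each control of $S$
  is comparable to another one, so none is both minimal and maximal.
  Hence no $t_j$ is below any $b_{j'}$, which gives
  $\lambda_i\le\kappa_i$.

  \emph{(1)} The greater end of the change fails to be above some $t_j$,
  and the same is then true of every control of its span.

  \emph{(2)} By periodicity we may take $k=0$. On $S$, the conditions
  $\rho\ge t_j$ and $\rho\le b_j$ mean $\rho=t_j$ and $\rho=b_j$. Our
  numbering gives $\mu_0\notin\{t_0,b_0\}$, so $W_s^0$ is stable.

  Follow the direct steps. The index $r$ waits for $t_0$, advances by
  $B$, waits for $t_1$, advances by $B$, and so on. Since every $t_0$ in
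  the word is followed by a $t_1$, it advances exactly $2A$ times.
  Likewise $l$ advances exactly $2B$ times, each time by $A$. Both thus
  advance by $P$. During the round $0\le l\le P$ and $2P-1\le r<3P$, so
  Lemma~\ref{lem:motion} applies at every step. \qed
\end{proof}

\begin{lemma}\label{lem:ferro}
  From the ring of Lemma~\ref{lem:order} one can build a ferromagnet in
  polynomial time such that, under each control, the stable states of
  the two networks are in bijection. The bijections are computable in
  polynomial time and preserve the steps between comparable controls.
\end{lemma}

\begin{proof}
  Symmetric couplings let a gate act back on its arguments. We absorb
  this action by reading each gate through a strongly coupled twin.

  \paragraph{Construction.}
  Keep the gates $z$ and the alarm $a$, and add twins $z'$ and $a'$. Add
  spins $\Lambda_j$ and $K_j$ for the signals $[\rho\ge t_j]$ and
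  $[\rho\not\le b_j]$, $j=0,1$. Add a spin $\delta$ for each pair
  $\{y',z'\}$ such that $y\wedge z$ occurs in $f_a$, and one for the
  pair $\{\Lambda_0,\Lambda_1\}$. Let $\eta_z\in\{1,2\}$ be the number
  of true arguments that $g_z$ requires. The following table lists each
  symmetric coupling once.
  \[
    \renewcommand{\arraystretch}{1.15}
    \begin{array}{l@{\qquad}l@{\qquad}l}
      \text{spin}&\text{threshold}&\text{couplings}\\ \hline
      z&N+\eta_z&N\text{ to }z';\ 1\text{ to }y'
                   \text{ for each argument $y$ of $g_z$;}\\
       &&N-\eta_z\text{ to its load spin};\
          \eta_z\text{ to its keep spin}\\
      z'&N&\\
      \delta&4&2\text{ to each member of its pair};\ 1\text{ to }a\\
      a,\ a'&1&1\text{ to each other}\\
      \Lambda_j&N'\sum_ut_j(u)&N'\text{ to each input $u$ with }t_j(u)=1\\
      K_j&N'&N'\text{ to each input $u$ with }b_j(u)=0
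    \end{array}
  \]
  Choose $N\ge3$ greater than the sum of the other couplings of any
  $z'$. Then choose $N'$ greater than the sum of the couplings of any
  signal spin to other spins. All weights are polynomially bounded.

  \paragraph{Correctness.}
  The stability conditions of the added spins say exactly that each twin
  equals its original, each signal spin equals its signal, and each
  $\delta$ is the conjunction of its pair. Given this, $a$ computes
  $f_a$. If $z$ lies in layer $i$ and has $\sigma\le2$ true arguments,
  it computes
  \[
    [Nz+\sigma+(N-\eta_z)\lambda_i+\eta_z\kappa_i\ge N+\eta_z].
  \]
  For $(\lambda_i,\kappa_i)=(0,0),(0,1),(1,1)$ this equals
  $z\wedge g_z$, $z$, and $z\vee g_z$, respectively, which is $f_z$.

  The stable states under $\rho$ are therefore the extensions
  $\iota_\rho(x)$ of the stable states $x$ of the ring. The map
  $(\rho,x)\mapsto\iota_\rho(x)$ preserves the order. For $\mu\le\nu$ it
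  follows that $\iota_\mu(x)\le\iota_\nu(y)$ if and only if $x\le y$. By
  Lemma~\ref{lem:nopass}, these comparisons determine the steps in both
  directions. \qed
\end{proof}

\section{Complexity of Sequential Controllability}
\label{sec:main}

\subsection{Possible Control}

\begin{theorem}\label{thm:poss}
  For every control mode $\Rc$, the problem $\POSS(\Rc)$ on locally
  monotone BCNs is
  \begin{enumerate}
  \item in \cls{P} if $\Rc$ is flat;
  \item \cls{NP}-complete if $\Rc$ is not flat and has no strong clock;
  \item \cls{PSPACE}-complete if $\Rc$ has a strong clock.
  \end{enumerate}
  Without a strong clock, fewer than $2^{q+1}$ changes suffice and the
  problem is in \cls{NP} for arbitrary BCNs. With one, hardness holds
  for cooperative BCNs, and shortest protocols can have length
  $2^{n^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
  \emph{(1)} By Lemma~\ref{lem:shortcut}, two consecutive changes can be
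  replaced by one. It suffices to test the protocols of length at
  most~$1$.

  \emph{(2)} Lemma~\ref{lem:length} gives the length bound, and the
  certificates for steps give membership in \cls{NP}. For hardness, take
  changes $(\mu,\nu),(\nu,\rho)$ that violate flatness, and a CNF
  formula with variables $y_j$. Let $y'_j$ stand for $\bar y_j$, and let
  $\psi(y,y')$ be the negation-free formula saying that some clause is
  false. With $\xi$ denoting the current control, define
  \begin{align*}
    f_{y_j}&=[\xi=\nu]\wedge\neg y'_j, &
    f_h&=h\vee[\xi=\nu],\\
    f_{y'_j}&=[\xi=\nu]\wedge\neg y_j, &
    f_a&=a\vee[\xi\notin\{\mu,\nu,\rho\}]\vee\psi(y,y').
  \end{align*}
  Start from the zero state under $\mu$. The target is the state in
  which only $h$ is on. Given a satisfying assignment, we can write it
  and raise $h$ under $\nu$, and then erase the assignment under $\rho$.

  Conversely, a successful evolution keeps $a=0$, so it uses only
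  $\mu,\nu,\rho$. If it uses $\nu$, its stable state under $\nu$ has
  $y'=\bar y$ and $\psi=0$, and the formula is satisfiable. Otherwise
  its first change is $(\mu,\rho)$, so $\nu\notin\spn{\mu,\rho}$. All
  its changes have this span, and $h$ never rises, a contradiction.

  \emph{(3)} Let $S$ be the support of a strong clock. Take a loop with
  support $S$ that uses every change in $\Rc\cap(S\times S)$. It is a
  clock, and we apply Lemma~\ref{lem:clock} with $\Phi=S_U\setminus S$.
  Map an instance $(G,s,s^*)$ of \cls{ORBIT} to the ring of $G$, with
  start $W_s^0$ and target $W_{s^*}^0$. If $G^j(s)=s^*$, following the
  clock reaches the target. Conversely, an evolution that reaches the
  target keeps the alarm off and so uses only controls of $S$. All its
  changes are then guarded, and Lemma~\ref{lem:sound} gives
  $G^j(s)=s^*$. When $G$ is an $m$-bit counter, $s=0$ and $s^*=2^m-1$,
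  the same lemma gives $|\pi|\ge2^m$. \qed
\end{proof}

\subsection{Guaranteed Control}

\begin{theorem}\label{thm:guar}
  If $\Rc$ has no clock, then $\GUAR(\Rc)$ is in \cls{coNP}, and it
  suffices to try $O(1)$ protocols of polynomial length that depend only
  on $\Rc$ and $n$. If $\Rc$ has a clock, then $\GUAR(\Rc)$ is
  \cls{NEXP}-hard on cooperative BCNs, and shortest protocols can have
  length $2^{2^{n^{\Omega(1)}}}$. In that case it is \cls{PSPACE}-hard
  even for one starting state and one target state.
\end{theorem}

\begin{proof}
  If $\pi$ succeeds and $\pi'\sqsubseteq\pi$, then $\pi'$ succeeds.
  Without a clock, it thus suffices to try the protocols of
  Lemma~\ref{lem:universal} that start at $\mu_0$. One failing evolution
  for each of them certifies a negative answer.

  Given a clock, apply Lemma~\ref{lem:clock} with $\Phi=\emptyset$. For
  nonempty sets $I,J\subseteq\{0,1\}^m$ recognized by circuits, put
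  $S_\alpha=\{W_s^0\mid s\in I\}$ and $S_\omega=\{W_s^0\mid s\in J\}$.
  We claim that a successful protocol exists if and only if
  \begin{equation}\label{eq:all}
    G^j(I)\subseteq J\quad\text{for some }j\ge0.
  \end{equation}
  If~\eqref{eq:all} holds, follow the clock until the unique evolution
  reaches $W_s^{jL}$. Conversely, under any protocol $\pi$ the direct
  steps end in $W_s^i$, where $i\le P|\pi|$ does not depend on $s$. If
  $\pi$ succeeds, then $[i,i+2P-1]$ contains a unique multiple $jL$, and
  layer $0$ shows that $G^j(s)\in J$ for all $s\in I$. This proves the
  claim. Singletons $I,J$ give a reduction from \cls{ORBIT}.

  To show that~\eqref{eq:all} is \cls{NEXP}-hard, we apply the residue
  encoding of Stockmeyer and Meyer~\cite{StockmeyerMeyer} to succinct
  3SAT, which is \cls{NEXP}-complete~\cite{PapadimitriouYannakakis}. Let
  a circuit describe the clauses of a formula with $2^k$ variables. The
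  $i$-th prime $p_i$, $i\le2^k$, has $O(k)$ bits and is computable in
  polynomial space. The set $I$ contains one initial configuration for
  each clause. From it, $G$ computes the primes of the three variables
  of the clause. It then idles until a timer reaches an exponential
  bound $D$ common to all clauses. From then on, each application of $G$
  increments three counters, initially $0$, modulo these primes.

  Let $J$ consist of the configurations of this last phase in which the
  clause is satisfied, when variable $i$ is read as true exactly if its
  counter equals $p_i-1$. Then $G^j(I)\subseteq J$ if and only if
  $j\ge D$ and the assignment $i\mapsto[j-D\equiv-1\pmod{p_i}]$
  satisfies the formula. By the Chinese remainder theorem, every
  assignment arises in this way. If the formula forces all variables to
  be true, then $j\ge\prod_ip_i-1\ge2^{2^k}-1$. Since $jL<(|\pi|+2)P$,
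  the length bound follows. \qed
\end{proof}

For the modes of Example~\ref{ex:modes} the exact complexity can be
determined.

\begin{proposition}\label{prop:expspace}
  If $|U|\ge2$ and $\Rc$ contains the single-flip mode, then
  $\GUAR(\Rc)$ is \cls{EXPSPACE}-complete, even on cooperative BCNs.
\end{proposition}

\begin{proof}
  Given maps $G_0,G_1$ described by formulae and sets $I,J$ described by
  circuits, it is \cls{EXPSPACE}-hard to decide whether some composition
  $G_w$, $w\in\{0,1\}^*$, maps $I$ into $J$. This is planning without
  observation~\cite{Rintanen}. The word lists in binary the transitions
  of a machine with exponential tape. Each starting state tracks the
  machine state, the head position and one tape cell, and falls into a
  sink on seeing an inconsistency. The set $J$ expresses acceptance.

  Let $\hat G_b$ be the monotone dual-rail form of $G_b$. Our network
  reads two inputs $u_1u_2$ and has three registers, updated by
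  \[
    Y_1\gets Y_3\text{ under }10,\quad
    Y_2\gets\hat G_{u_2}(Y_1)\text{ under }10,11,\quad
    Y_3\gets Y_2\text{ under }01.
  \]
  In all other cases a register keeps its value. Start under $00$ with
  all registers equal to $c(s)$, $s\in I$. The target is $Y_3\in c(J)$.

  For $b\in\{0,1\}$, the protocol $00,10,bb,01,00$ necessarily replaces
  $Y_3$ by $\hat G_b(Y_3)$. Indeed, $Y_3$ cannot move during the first
  change, after which stability forces $Y_1=Y_3$ and
  $Y_2=\hat G_0(Y_3)$. The second change cannot move $Y_1$ or $Y_3$, and
  it leaves $Y_2=\hat G_b(Y_3)$. The third cannot move $Y_1$ or $Y_2$,
  and it forces $Y_3=Y_2$. The fourth moves nothing. So a word $w$ with
  $G_w(I)\subseteq J$ gives a successful protocol.

  Conversely, under any protocol, update $Y_1,Y_2,Y_3$ in turn after
  each change. This is an evolution in which each register holds
  $c(G_w(s))$ for a word $w$ that does not depend on $s$. A successful
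  protocol thus gives $G_w(I)\subseteq J$. \qed
\end{proof}

\subsection{Monotone Networks and Ferromagnets}

For ordered modes, Lemma~\ref{lem:nopass} shows that the synchronous,
asynchronous and most permissive semantics give a monotone BCN the same
steps. The next theorem therefore holds for all three.

\begin{theorem}\label{thm:mono}
  Let $\Rc$ be an ordered control mode. If it has no order clock, then
  $\POSS(\Rc)$ on monotone BCNs is in \cls{NP}, and fewer than $(n+2)^q$
  changes suffice. If $|U|\le2$, it is in \cls{P}. If $\Rc$ has an order
  clock, it is \cls{PSPACE}-complete even on ferromagnets, and shortest
  protocols can have length $2^{n^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
  The first claim follows from Lemma~\ref{lem:length}. For the last, map
  $(G,s,s^*)$ to the ring of Lemma~\ref{lem:order}, with start $W_s^0$
  and target $W_{s^*}^0$. Every $L/P$ rounds of the clock apply $G$
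  once. Conversely, an evolution that reaches the target keeps the alarm
  off and so avoids $\Phi$. Its changes are guarded, and
  Lemma~\ref{lem:sound} applies. A counter again gives the length bound,
  and Lemma~\ref{lem:ferro} transfers both facts to ferromagnets.

  For $|U|\le2$, we show that only $O(n)$ states are reachable, so that
  graph search takes polynomial time. We may assume that $|U|=2$ and
  that all changes between comparable controls are permitted. Consider a
  shortest protocol to a state. By Lemma~\ref{lem:shortcut}, each
  occurrence of $00$ is adjacent to each occurrence of $11$. Since $01$
  and $10$ are never adjacent, the length is bounded if $00$ and $11$
  both occur. Otherwise, by duality, every second control is $00$.
  Lemma~\ref{lem:shortcut} excludes the factors $00,\rho,00,\rho$, so
  the protocol is determined by its length and its first three controls.
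  As in Lemma~\ref{lem:length}, it visits $00$ at most $n+1$ times. \qed
\end{proof}

\begin{corollary}\label{cor:rpm}
  Fix a loop whose changes join comparable controls, and repeat it from
  a stable state. If it has a least or a greatest control, every
  monotone BCN ends all rounds from the $(n+1)$-st on in the same state.
  Otherwise there are ferromagnets with $n$ spins whose response has a
  period of $2^{n^{\Omega(1)}}$ rounds.
\end{corollary}

\begin{proof}
  In the first case, observe the state once per round at a fixed
  occurrence of the extreme control. The resulting sequence is monotone,
  as in Lemma~\ref{lem:length}, and each term determines the next. So it
  is constant from its $(n+1)$-st term on. In the second case, apply
  Lemmas~\ref{lem:order} and~\ref{lem:ferro} to a counter modulo
  $2^m$. \qed
\end{proof}

\begin{remark}
  Under synchronous updating the classification for monotone BCNs
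  extends to all control modes, because every mode that is not ordered
  is \cls{PSPACE}-hard. Let a change $(\mu,\nu)$ raise $u$ and lower
  $u'$, and let $\hat G$ be a dual-rail form of $G$ with $\hat G(0)=0$.
  Start the network $x\mapsto(u'\wedge x)\vee(u\wedge\hat G(x))$ in
  $c(s)$ under $\mu$. Under $\nu$ it iterates $G$. Under any protocol
  its state is $0$ or lies above some $c(G^j(s))$. It therefore reaches
  $c(s^*)$ exactly on the positive instances of \cls{ORBIT}. \qed
\end{remark}

\section{Conclusion and Discussion}
\label{sec:conclusion}

\subsection{Control and Reachability}

Table~\ref{tab:thresholds} specializes the results to the modes of
Example~\ref{ex:modes}. Sequential control can remain hard when the
response to one change is easy to compute, and two or three inputs are
enough for this. Unless $\cls{NP}=\cls{PSPACE}$, the most permissive
semantics brings possible control into \cls{NP} exactly for the modes
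without a strong clock. For those modes a search of constant depth is
complete. Permitting more changes can make the problem easier: the
extra change in Example~\ref{ex:washout} takes it from
\cls{PSPACE}-complete to \cls{NP}-complete.

\begin{table}
  \centering
  \caption{Complexity by number of inputs (``-c'' stands for complete).}
  \label{tab:thresholds}
  \renewcommand{\arraystretch}{1.15}
  \begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
    \hline
    Problem and mode & $|U|=1$ & $|U|=2$ & $|U|\ge3$\\ \hline
    $\POSS$, unrestricted & \cls{NP}-c & \cls{NP}-c & \cls{PSPACE}-c\\
    $\POSS$, single-flip & \cls{NP}-c & \cls{PSPACE}-c & \cls{PSPACE}-c\\
    $\POSS$, single-flip, monotone & in \cls{P} & in \cls{P}
      & \cls{PSPACE}-c\\
    $\GUAR$, either mode & in \cls{coNP} & \cls{EXPSPACE}-c
      & \cls{EXPSPACE}-c\\ \hline
  \end{tabular}
\end{table}

\subsection{Open Questions}

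Our bounds treat the control mode as fixed, and we have not optimized
their dependence on it. Two finer boundaries remain undetermined: which
ordered modes without an order clock give a polynomial problem on
monotone BCNs, and which modes with a clock make guaranteed control
\cls{EXPSPACE}-complete. We have also not classified monotone BCNs under
the most permissive semantics for modes that are not ordered. Finally,
our ferromagnets use general graphs and unequal couplings. It would be
interesting to know whether Corollary~\ref{cor:rpm} holds for the
square-lattice model of~\cite{Croce}.

\end{document}
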